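\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\title{Influence Estimation in Continuous-Time Diffusion Networks\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling methods for influence estimation in continuous-time diffusion networks spend nearly linear time per simulated cascade. They may, however, need as many cascades as there are nodes, so their worst-case cost is quadratic. We remove this extra factor when the transmission times have nondecreasing hazard rates, as the exponential, the Rayleigh and all log-concave densities do. For any directed network $(V,E)$ we build, in time $\Ot((|V|+|E|)/\epsilon^2)$, an oracle that returns the influence of any source set $A$ within any time window $t\le T$ to \emph{relative} error $\epsilon$, in time $\Ot(|A|/\epsilon^2)$. In particular, the influence curves of all nodes together cost polylogarithmically many passes over the network. For arbitrary transmission distributions on $|V|^{o(1)}$ time steps, a second algorithm reaches the same accuracy in almost linear time.
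\end{abstract}

\section{Introduction}

A host that sells viral marketing campaigns has to predict how many users a given set of initial adopters will reach before a deadline. In the continuous-time model of \citet{GBS11}, every edge carries a random transmission time, and this prediction is an inference problem on a graph with loops. An influence estimator should meet four requirements:
\begin{itemize}
\item {\bf Relative Accuracy:} most users have little influence, and an error proportional to the influence of a celebrity says nothing about them.
\item {\bf Many Sources:} pricing users and comparing allocations call for the influence of every node and of many sets.
\item {\bf Time Windows:} each campaign has its own deadline.
\item {\bf Scale:} the total work should be nearly linear in the size of the network.
\end{itemize}
For example, suppose that a user convinces a hub with probability $1/|V|$, and that the hub quickly reaches half of the network \citep[cf.][]{SCK20}. This event accounts for a constant fraction of the user's influence, yet $o(|V|)$ simulations will usually miss it.

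\citet{DSGZ13,Du17} made scalable estimation their first goal. Their algorithm \textsc{ConTinEst} applies the sketches of \citet{Cohen97} to each sampled set of transmission times. The number of samples is proportional to the variance of the cascade size, so the example costs $\Omega(|V||E|)$ time. Other oracles built from independent simulations \citep{CDPW14} or reverse searches \citep{BBCL14,TSX15} meet the same obstacle. \citet{LOS15} and \citet{NNVD17} treat one source set at a time. \citet{SCK20} need fewer samples for step-limited cascades, but allow an error proportional to the largest influence of any node. The recent nearly linear algorithms for influence \emph{maximization} \citep{Sed26,Zha26} do not have to estimate small influences. To our knowledge, the best worst-case bound under the first three requirements is $\Ot(|V||E|/\epsilon^2)$, even for exponential transmission times.

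The closest work in method is that of \citet{FFG26}, who approximate two-terminal reliability in time $\Ot(|V||E|/\epsilon^2)$. They handle nodes in decreasing order of probability and restart searches from saved states. We also learn probabilities in decreasing order, and we reuse work through the RESTART splitting rule \citep{VV91,DD11}. Reliability has no deadline, however, so its edges can be explored in any order. With a deadline, a search that leaves chronological order has to revisit nodes. It may do so many times, and a revisit exploits lucky transmissions drawn earlier, which splitting can no longer average out. \emph{Our first goal is therefore to explore a timed cascade nearly rarest first, with few revisits and with fresh randomness at each of them.}

Our construction of fresh randomness needs nondecreasing hazard rates. This leaves out power-law delays and step-limited cascades. \emph{Our second goal is to handle arbitrary distributions when the time window is short.}

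This article makes the following contributions:
\begin{itemize}
\item We give a nearly linear time influence oracle with relative error for all networks with nondecreasing hazard rates (Theorem~\ref{thm:main}). It also estimates infection probabilities as small as $\rho$, with overhead polylogarithmic in $1/\rho$.
\item We introduce an exploration order in which a state may run ahead of time by an amount that grows with its rarity, and we prove that it causes only polylogarithmically many revisits on average.
\item We give an almost linear time oracle for arbitrary distributions on $|V|^{o(1)}$ time steps (Theorem~\ref{thm:general}). It rests on a directed and timed form, with a logarithmic loss, of the gluing inequality of \citet{KN24}.
\end{itemize}
Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:ifr} and~\ref{sec:general} present the two algorithms with their guarantees, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

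\section{Influence Estimation}\label{sec:model}

\subsection{Continuous-Time Diffusion Networks}

{\bf Cascade Model.} Let $(V,E)$ be a directed network, with $n=|V|$ and $N=|V|+|E|\ge4$. The edges have independent transmission times $\tau_e\in(0,\infty]$ with survival functions $S_e(x)=\Pr\{\tau_e>x\}$. Let $d$ be the shortest-path distance for these lengths. The influence of a nonempty set $A$ within time $t$ is
\[
\sigma(A,t)=\sum\nolimits_{i\in V}\Pr\{d(A,i)\le t\}.
\]
Arithmetic, drawing a uniform real number and evaluating $S_e$ take unit time.

{\bf Hazard Rates.} We say that $\tau_e$ has a \emph{nondecreasing hazard rate} if $-\log S_e$ is convex. This holds for every log-concave density, including the exponential, the Rayleigh, and the Weibull and gamma densities with shape at least one.

{\bf Reversal.} Following \citet{BBCL14}, fix a target population $R\subseteq V$, choose a root $r\in R$ uniformly, and reverse all edges. From now on we work in the reversed network and put
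\[
p(A,t)=\Pr\{d(r,A)\le t\}.
\]
For $R=\{i\}$ this is the probability that $A$ infects $i$ by time $t$. For $R=V$ it equals $\sigma(A,t)/n\ge1/n$. We call $\widehat p$ an \emph{$(\epsilon,\rho)$-estimate} of $p$ if $|\widehat p-p|\le\epsilon\max\{p,\rho\}$. With $R=V$ and $\rho=1/n$, such an estimate gives the influence to relative error $\epsilon$.

\subsection{Sketches and Rank Tables}\label{sec:tools}

Both algorithms work with integer times $0,\dots,T$ and share two routine steps.

{\bf Amplification.} A \emph{sketch} is a random structure that stores records at the nodes. Suppose it is built in expected time at most $W$ and stores in expectation at most $w$ records per node, where $w\ge1$. Suppose also that the records of $A$ give, in time nearly linear in their number, an unbiased estimate of $p=p(A,t)$ with variance at most $B\max\{p,\rho\}^2$.

Average a batch of $\nu=\lceil8B/\epsilon^2\rceil$ sketches. Let the batch answer zero if its construction exceeds time $16\nu W$, or if $A$ has more than $16\nu w|A|$ records. By the inequalities of Chebyshev and Markov, the answer is an $(\epsilon,\rho)$-estimate with probability at least $3/4$. The median of $O(\log(1/\alpha))$ batches fails with probability at most $\alpha$, and the resulting time bounds hold in the worst case.

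{\bf Rank Tables.} Fix $\lambda>1$. Call $\theta\in\{0,\dots,T+1\}$ a \emph{$q$-threshold} of node $v$ if $p(v,t)\le\lambda q$ for $t<\theta$ and $p(v,t)\ge q/\lambda$ for $\theta\le t\le T$. Given $(1-1/\lambda,q)$-estimates of all $p(v,t)$, binary search finds $\theta$ with $\widehat p(v,\theta-1)<q\le\widehat p(v,\theta)$, where $\widehat p(v,-1)=0$ and $\widehat p(v,T+1)=\infty$. This is a $q$-threshold because $p(v,\cdot)$ is nondecreasing. It remains one after taking the minimum with a $q'$-threshold for any $q'\ge q$.

A \emph{table of base $\mu$ and depth $K$} lists, for every node, nonincreasing thresholds for $q=\mu^{-1},\dots,\mu^{-K}$. The \emph{rank} $a(v,t)$ is the number of them that exceed $t$. It is nonincreasing in $t$, and
\begin{equation}\label{eq:rank}
p(v,t)\le\lambda\mu^{-a(v,t)},\qquad\quad p(v,t)\ge\lambda^{-1}\mu^{-a(v,t)-1}\ \text{ if }a(v,t)<K.
\end{equation}
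The table of depth zero is empty. Each algorithm uses a table of depth $K$ to build sketches, and uses the sketches to extend the table to depth $K+1$.

\section{Nondecreasing Hazard Rates}\label{sec:ifr}

In this section all hazard rates are nondecreasing and all transmission times have densities bounded by $f_{\max}$. The notation $\Ot$ hides factors polylogarithmic in $N$, $1/\epsilon$, $1/\rho$ and $2+Tf_{\max}$, where $T$ is the longest window of interest.

\subsection{A Time-Expanded Graphical Model}

{\bf Rounding.} Round every $\tau_e$ up to a multiple of $\delta=\epsilon\rho/(2N^2f_{\max})$. The event $d(r,A)\le t$ is lost only if $r\notin A$ and $d(r,A)\in(t-n\delta,t]$. In that case $d(r,u)+\tau_e$ lies in this interval for some edge $e=(u,v)$. Since $d(r,u)$ is independent of $\tau_e$, rounding lowers $p(A,t)$ by at most $|E|n\delta f_{\max}\le\epsilon\rho/2$. It thus suffices to treat the rounded model with accuracy $\epsilon/2$.

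We take $\delta$ as the unit of time. Then $T$ becomes a large integer, and we must depend on it only through $\log T$. The discrete hazard is $h_e(k)=1-S_e(k)/S_e(k-1)$, with the convention $0/0=0$. It vanishes for $k\le0$ and is nondecreasing.

{\bf States.} A nondecreasing hazard is itself a distribution function on $\{1,2,\dots,\infty\}$. Let $\Delta_{e,s}$ be independent variables with $\Pr\{\Delta_{e,s}\le k\}=h_e(k)$. A \emph{state} is a pair $(x,t)$ of an \emph{element} $x\in V\cup E$ and a time $0\le t\le T$. For all elements $x$ and edges $e=(u,v)$, draw the arcs
\[
(x,t)\to(x,t+1),\qquad (u,t)\to(e,t),\qquad (e,t)\to(v,t+\Delta_{e,t}),
\]
omitting those that end after time $T$. This graph is never built explicitly.

Grow the set of states reachable from $(r,0)$ in chronological order. When $u$ is first reached, at time $t$, the variables $\Delta_{e,s}$ with $s\ge t$ on its outgoing edges are still unused, and
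\[
\Pr\Big\{\min_{s\ge t}(s+\Delta_{e,s})>t+k\Big\}=\prod\nolimits_{i=1}^k(1-h_e(i))=S_e(k).
\]
Hence, up to time $T$, the first arrival times at the nodes have the same joint law as the distances $d(r,\cdot)$. For a set $Q$ of states, let $p(Q)$ be the probability that $(r,0)$ reaches $Q$. This agrees with our earlier notation, and $p(e,t)=p(u,t)$ for $e=(u,v)$.

Number the elements by $\iota(x)\in\{1,\dots,N\}$, nodes first. The \emph{position} of a state is $\pi(x,t)=tN+\iota(x)$. Positions are distinct and increase along every arc.

\begin{lemma}\label{lem:glue}
Let $U$ and $Q$ be sets of states, with $p(z)\ge q$ for all $z\in U$. Then $U$ reaches $Q$ with probability at most $p(Q)/q$.
\end{lemma}
\begin{proof}
Let $F_z$ be the event that $z$ has the largest position among the states of $U$ that reach $Q$. It depends only on arcs leaving positions at least $\pi(z)$. Whether $(r,0)$ reaches $z$ depends only on $r$ and on the other arcs. The events $F_z$ are disjoint, so $p(Q)\ge\sum_z p(z)\Pr(F_z)\ge q\sum_z\Pr(F_z)$.
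\end{proof}

\subsection{Exploring a Cascade out of Order}

{\bf Scans.} Each element $x$ has a label $d_x$ and a last scanned label $s_x$. All are infinite at first, except that $d_r=0$. The state $(x,d_x)$ is \emph{pending} if $d_x<s_x$. We \emph{scan} a pending state $(x,t)$ as follows, and then set $s_x=t$.
\begin{itemize}
\item If $x$ is a node, set $d_e=t$ for each outgoing edge $e$.
\item If $x$ is an edge $e=(u,v)$, draw $Y=\min_{t\le s<s_e}(s+\Delta_{e,s})$. If $Y\le T$ and $Y<d_v$, set $d_v=Y$.
\end{itemize}
In any order, this ends with the correct first arrival times. The law of $Y$ is explicit:
\begin{equation}\label{eq:Y}
\Pr\{Y\le y\}=1-S_e(y-t)/S_e(y-s_e)\le1-S_e(y-t).
\end{equation}
We draw $Y$ by binary search, as the least $y$ with $\Pr\{Y\le y\}\ge\xi$, where $\xi$ is uniform in $(0,1]$.

A state \emph{descends} from itself, from the state whose scan made it pending, and so on. Between scans, the variables $\Delta_{e,s}$ with $s<s_e$ are independent of the past, and all future scans use only these. Lemma~\ref{lem:glue} therefore gives the following property.
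\begin{quote}
{\bf Freshness.} Condition on the past at a moment between scans. If $U$ is a set of pending states with $p(z)\ge q$ for all $z\in U$, then some descendant of $U$ lies in $Q$ with probability at most $p(Q)/q$.
\end{quote}

{\bf Levels.} Let $D$ be the least integer with $2^D>(T+1)N$. Take a table of depth $K$ with $\mu=\lambda=2^{1/D}$, and put $a(e,t)=a(u,t)$ for $e=(u,v)$. The \emph{level} of a state is $\ell(z)=\lfloor a(z)/D\rfloor$, which is at most $L=\lfloor K/D\rfloor$. By \eqref{eq:rank},
\begin{equation}\label{eq:level}
p(z)\ge2^{-\ell(z)-2}\qquad\text{if }\ell(z)<L.
\end{equation}

{\bf The Clock.} For $j=0,\dots,L+1$, let $b_j(z)$ be $\pi(z)$ rounded down to a multiple of $2^{\kappa}$, where
\[
\kappa=\min\{D,\max\{0,a(z)-jD\}\}.
\]
Thus $b_j(z)=0$ for $j<\ell(z)$ and $b_j(z)=\pi(z)$ for $j>\ell(z)$. In coordinate $\ell(z)$, rarer states are rounded more coarsely. The exploration order is given by one rule:
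\begin{quote}
A \emph{clock} $c=(c_0,\dots,c_{L+1})$ runs through $\{0,\dots,2^D-1\}^{L+2}$ in lexicographic order. At each value, as long as some pending state $z$ has $b_j(z)\le c_j$ for all $j$, scan it.
\end{quote}
At the last value every state qualifies, so the exploration completes. Idle values are skipped with a priority queue. When $z$ becomes pending at clock $c$, its key is $c$ if it already qualifies. Otherwise its key is $(c_0,\dots,c_{j-1},b_j(z),\dots,b_{L+1}(z))$, where $j$ is the first index with $b_j(z)>c_j$.

\subsection{Overall Algorithm}

We divide the exploration into steps and give it a \emph{height} $H$, initially zero.
\begin{enumerate}
\item Raise $H$ in unit steps to $\lceil\log_2|R|\rceil$, and then choose the root.
\item Before scanning $z$, move $H$ to $\ell(z)$, downward in one step or upward in unit steps.
\item When scanning an edge state, reveal $\xi$ gradually. While $H<L$, reveal which half of its current interval contains $\xi$. If it is the lower half, raise $H$ by one and continue. If it is the upper half, stop. Finally draw $Y$ and finish the scan.
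\end{enumerate}
A sketch runs copies of this process under the RESTART rule. The first copy has \emph{birth height} zero. Whenever a copy steps up to height $H$, it spawns an identical copy of birth height $H$, and the two continue independently. A copy is discarded when its height falls below its birth height.

The executed steps form a tree, which we traverse depth first. At a spawn we run the new copy to its end, undo its changes, and resume the parent, so no data is duplicated. Each scan of a node state $z=(v,s)$ leaves a record at $v$. It holds the time $s$, the weight $2^{-\ell(z)}$, and the interval of depth-first numbers of the subtree below this step.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
Influence Estimation by Splitting (\textsc{SplitEst}):
\begin{itemize}
\item[1.] Starting from depth zero, use sketches to extend the table to depth $D\lceil\log_2(1/\rho)\rceil$.
\item[2.] Build batches of sketches with the final table.
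\item[3.] For a query $(A,t)$, collect in each sketch the records at $A$ with time at most $t$. Let $X$ be the total weight of those that have no collected ancestor. Return the median of the batch averages of $X$.
\end{itemize}}}

\subsection{Theoretical Guarantees}

\paragraph{Intuition.} A state of probability $2^{-\ell}$ is scanned at height $\ell$, where the exploration is replicated $2^\ell$ times. Common and rare parts of the network therefore receive the same work. Nothing much rarer is pending at that moment, so by Lemma~\ref{lem:glue} no single copy has a large effect on any query. The danger lies in revisits. Sources that are clearly more common than a state can improve it only a few times, again by Lemma~\ref{lem:glue}. For sources of nearly the same probability the lemma says nothing, and the clock releases these in a few synchronized groups.

\begin{theorem}\label{thm:main}
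Suppose that all transmission times have nondecreasing hazard rates and densities at most $f_{\max}$, and let $\epsilon,\rho,\alpha\in(0,1/2]$. \textsc{SplitEst} builds its oracle in time
\[
\Ot\big((|V|+|E|)\,\epsilon^{-2}\log(1/\alpha)\big).
\]
For each $A$ and $t\le T$, the oracle answers in time $\Ot(|A|\epsilon^{-2}\log(1/\alpha))$, and with probability at least $1-\alpha$ the answer is an $(\epsilon,\rho)$-estimate of $p(A,t)$. In particular, $R=V$ and $\rho=1/n$ give $|\widehat\sigma(A,t)-\sigma(A,t)|\le\epsilon\,\sigma(A,t)$.
\end{theorem}

By a union bound over the rounded times, all nodes and all windows are estimated correctly at once within the same construction time. An extra factor $C$ covers all sets of size at most $C$, and hence the adaptive queries of a greedy algorithm.

\paragraph{Analysis.} Fix a table satisfying \eqref{eq:rank}. The first two claims concern a single exploration, without splitting. They show that the order is nearly rarest first and that it causes few revisits.

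\begin{claim}\label{cl:order}
If $z$ is scanned at clock $c$, then (a) $b_j(z)\le c_j\le\pi(z)$ for all $j$, and (b) no state pending at the start of this scan has level above $\ell(z)+1$.
\end{claim}

\begin{claim}\label{cl:rescan}
For each element $x$ and rank $a$, the expected number of scanned states $(x,t)$ of rank $a$ is at most $64D^2\lambda^{-a}$.
\end{claim}

Now fix a query. Put $Q=\{(v,s):v\in A,\ s\le t\}$, $p=p(Q)$, $\bar p=\max\{p,2^{-L}\}$ and $\Gamma=8(L+1)$. The \emph{hit} of an exploration is its first scan of a state in $Q$. It exists with probability $p$, and $X$ is the sum of $2^{-H}$ over the hits in the tree.

\begin{claim}\label{cl:future}
Given the past just after a step up to height $H$, the probability that the hit is still to come is at most $\Gamma2^H\bar p$. A hit at height $H$ satisfies $2^{-H}\le\Gamma\bar p$.
\end{claim}

A \emph{history} $\eta$ is an initial sequence of steps of a single exploration. Write $\Pr(\eta)$ for its probability and $H(\eta)$ for its final height. Heights never exceed $H_*=\max\{L,\lceil\log_2n\rceil\}$.

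\begin{claim}\label{cl:split}
The expected number of copies with history $\eta$ is $2^{H(\eta)}\Pr(\eta)$. Moreover, $\EE X=p$ and $\EE X^2\le(2H_*+1)\Gamma p\bar p$.
\end{claim}

Claims~\ref{cl:rescan} and~\ref{cl:split} show that a sketch costs $\Ot(N)$ and has variance $\Ot(\bar p^2)$, which leads to the theorem. The complete proofs are in Appendix~\ref{app:ifr}.

\section{General Transmission Functions}\label{sec:general}

We now allow arbitrary distributions on $\{1,2,\dots,\infty\}$ and an integer horizon $T$. Revisits would no longer be fresh, so we keep chronological order and use a telescoping sum, as in multilevel Monte Carlo \citep{Giles08}.

\subsection{Overall Algorithm}

{\bf Unit Delays.} Let $g=\lceil\log_2(8nNT/\epsilon)\rceil$ and $\gamma=\epsilon/(8n)\ge2^{-g}$. Every number in $[2^{-g},1]$ is a product of $g$ numbers in $[1/2,1]$. We build a graph whose edges have length one and are open independently, each with probability at least $1/2$.

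Replace each edge $e$ by $T$ parallel paths, where the $i$-th has $ig$ edges and is entirely open with probability $h_e(i)$. Up to time $T$, the index of the first open path has the law of $\tau_e$. Omit the paths with $h_e(i)<2^{-g}$, which lowers any influence by at most $nNT2^{-g}\le\epsilon/8$. Finally, join a new fixed root $r$ to each original node by a path of $g$ edges that is open with probability $\gamma$.

If exactly $x$ original nodes reach $A$ within $tg$ steps, then $r$ reaches $A$ within $(t+1)g$ steps with probability $1-(1-\gamma)^x\in[(1-\gamma n)\gamma x,\gamma x]$. Hence $p(A,(t+1)g)/\gamma$ is at least one and lies between $(1-\epsilon/4)\sigma(A,t)$ and $\sigma(A,t)$. It suffices to find $(\epsilon/2,\gamma)$-estimates in the new graph, which has size $N'=O(NT^2g)$ and horizon $T'=(T+1)g$.

{\bf Restricted Steps.} Take a table of integer base $M\ge2$ and depth $K$, with $\lambda=2$. A \emph{configuration} $C$ consists of a time $s$ and the nodes discovered so far, with their discovery times. Its \emph{front} is the set of nodes discovered at time $s$. In a \emph{$j$-step}, each front node $u$ with $a(u,s)\ge j$ samples its outgoing edges. An undiscovered head $v$ of an open edge is discovered at time $s+1$, provided that $a(v,s+1)\ge j$. Thus $0$-steps simulate the cascade exactly.

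{\bf The Sketch.} A configuration \emph{hits} the query $(A,t)$ if it contains a node of $A$ discovered by time $t$. Let $X_{K+1}(C)$ be the indicator of this event. For $j\le K$, run $j$-steps from $C=C_{s_0}$ to obtain $C_{s_0+1},\dots,C_{T'}$. Let $C_s^-$ be the result of a $(j+1)$-step from $C_{s-1}$ with the same edge samples. Define
\begin{equation}\label{eq:tele}
X_j(C)=\overline X_{j+1}(C)+\sum_{s=s_0+1}^{T'}\Big(-\overline X_{j+1}(C_s^-)+\overline X_{j+1}(C_s)\Big),
\end{equation}
where each bar averages $M$ independent recursive calls. The sketch is $X_0$ applied to the configuration that contains only $r$, at time zero.

Only the leaves of this recursion depend on the query, and each has weight $\pm M^{-K-1}$. Execute the calls in the order written, undoing changes on return. Each discovery is then inherited by an interval of leaves, and we record this interval and the discovery time at the node. A query asks for the total weight of a union of intervals, which sorting and prefix sums provide.

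\subsection{Theoretical Guarantees}

\paragraph{Intuition.} The configurations $C_s$ and $C_s^-$ differ only in states of probability at least about $M^{-j-1}$. We need to know that such states, even all together, rarely lead to a much rarer query. Lemma~\ref{lem:glue} no longer applies, because one edge sample can matter at several times.

\begin{theorem}\label{thm:general}
Let the transmission times have arbitrary distributions on $\{1,2,\dots,\infty\}$, let $\epsilon,\alpha\in(0,1/2]$, and put $\bar T=T\log_2(NT/\epsilon)$. For each integer $k\ge1$, an oracle can be built in time $N\Lambda$ and queried in time $|A|\Lambda$, where
\[
\Lambda=n^{1/k}\,\bar T^{O(k)}\epsilon^{-4}\log(1/\alpha).
\]
For each $A$ and $t\le T$, it returns $\sigma(A,t)$ to relative error $\epsilon$ with probability at least $1-\alpha$. If $T$, $1/\epsilon$ and $\log(1/\alpha)$ are $N^{o(1)}$, then $k=\lceil(\log N/\log\bar T)^{1/2}\rceil$ gives $\Lambda=N^{o(1)}$.
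\end{theorem}

\paragraph{Remark.} For arbitrary real transmission times and integers $m,b\ge1$, round up to multiples of $T/(mb)$ and apply the theorem with horizon $mb$. The answer is at most $(1+\epsilon)\sigma(A,T)$. It is at least $1-\epsilon$ times the influence exerted within time $(1-1/b)T$ along paths of at most $m$ edges.

\paragraph{Analysis.} The next lemma replaces Lemma~\ref{lem:glue}. For undirected graphs without a deadline, \citet{KN24} conjectured it with constant one, and this has recently been proved \citep[see][]{Gou26}. Our proof does not use that result. It applies the special-function method of \citet{Bur84} for martingale transforms.

\begin{lemma}\label{lem:logglue}
In a directed graph with independently open edges of length one, let $U$ be a nonempty set of nodes with $p(u,s)\ge q$ for all $u\in U$. Then for all $A$ and $t\ge s$,
\[
\Pr\{d(U,A)\le t-s\}\le(4\ln|U|+10)\,p(A,t)/q.
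\]
\end{lemma}

The lemma bounds the conditional mean of every difference in \eqref{eq:tele}. The averaging then controls the variance of the deeper calls.

\begin{claim}\label{cl:tele}
Let $p=p(A,t)$, $\bar p=\max\{p,M^{-K-1}\}$ and $\Gamma'=16\ln N'+40$. Then $\EE X_0=p$ and $\operatorname{Var}X_0\le(2T'+1)^{K+1}\Gamma'Mp\bar p$.
\end{claim}

Calls at depth $j$ touch only states of probability at most $2M^{-j}$, which pays for their replication. Appendix~\ref{app:general} gives the complete proofs.

\section{Conclusion}\label{sec:conclusion}

With nondecreasing hazard rates, the influence of every node in every time window can be estimated to relative error in nearly linear total time, whatever the variance of the cascade sizes. With arbitrary distributions, almost linear time suffices for short windows. We have not settled the remaining case of arbitrary distributions and long windows, which includes Weibull densities of shape below one. Our logarithmic factors are also large, and we have not tested the algorithms on data.

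\appendix

\section{Complete Proofs for Section~\ref{sec:ifr}}\label{app:ifr}

We use one observation repeatedly. When the clock leaves the last value with prefix $(c_0,\dots,c_j)$, no pending state $y$ has $b_i(y)\le c_i$ for all $i\le j$, because the other coordinates of that value are maximal.

\begin{proof}[Proof of Claim~\ref{cl:order}]
(a) The lower bound is the scanning rule. For the upper bound assume $c_j\ge1$, and let $t_j$ be the moment at which the clock leaves the prefix $(c_0,\dots,c_{j-1},c_j-1)$. The state $z$ descends from a state $y$ that is pending at $t_j$ and is scanned under the prefix $(c_0,\dots,c_j)$. Since $b_i(y)\le c_i$ for $i<j$, the observation gives $b_j(y)\ge c_j$. Hence $\pi(z)\ge\pi(y)\ge c_j$.

(b) Let $j=\ell(z)+1$. We may assume $j\le L$. By (a), $c_j=c_{j+1}=\pi(z)\ge1$. A state of level above $j$ has $b_0=\dots=b_j=0$, so none is pending at $t_j$. Let $z'$ be the first state scanned after $t_j$, at clock $c'$. Then $c'$ agrees with $c$ up to coordinate $j$, and $\ell(z')\le j$. Applying (a) to $z'$ gives
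\[
\pi(z)=c'_j\le\pi(z')=c'_{j+1}\le c_{j+1}=\pi(z).
\]
So $z'=z$, and the pending states are still those of the moment $t_j$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:rescan}]
Let $Z$ be the set of states of $x$ with rank $a$, and assume it is nonempty. It is reached exactly when its latest state is, so $p(Z)\le\lambda^{1-a}$. Call a scan in $Z$ a \emph{visit}. The positions of successive visits decrease by at least $N\ge4$.

Call a state \emph{common} if its rank is at most $a-4$. By \eqref{eq:rank}, common states have probability at least $\lambda^{2-a}$. Freshness gives:
\begin{quote}
$(*)$ Given the past, the common pending states have a descendant in $Z$ with probability at most $1/\lambda$.
\end{quote}
Note that $\sum_{i\ge0}\lambda^{-i}\le2D$. Write $\max\{a-3,0\}=jD+k$ with $0\le k<D$. If $y$ is not common, then $b_i(y)=0$ for $i<j$ and $b_j(y)$ is a multiple of $2^k$. An \emph{epoch} is a maximal period in which $c_0,\dots,c_{j-1}$ are constant. A \emph{round} is a maximal period in which $c_0,\dots,c_j$ are constant.

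\emph{Epochs.} At the end of an epoch, all pending states are common by the observation. A first visit occurs with probability at most $p(Z)$. By $(*)$, each epoch with a visit is followed by another with conditional probability at most $1/\lambda$. The expected number of epochs with a visit is thus at most $2Dp(Z)$.

\emph{Rounds in an epoch.} Condition on the past up to the first visit $z$ of an epoch. By Claim~\ref{cl:order}(a), all visits of this epoch occur while
\[
b_j(z)\le c_j\le\pi(z)<b_j(z)+2^{k+3}.
\]
Cut this range into eight \emph{stretches} of length $2^k$. Each starts at a multiple of $2^k$ and contains no other multiple.

Consider the end of a round with $c_j=\beta$. A later visit in the same stretch descends from a state $y$ that is pending now and is scanned in this stretch. The observation gives $b_j(y)>\beta$, and $b_j(y)$ is at most the value of $c_j$ at which $y$ is scanned. So $b_j(y)$ is not a multiple of $2^k$, and $y$ is common. By $(*)$, such a later visit occurs with conditional probability at most $1/\lambda$. Each stretch therefore has in expectation at most $2D$ rounds with a visit.

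\emph{Visits in a round.} Since $a-(j+1)D\le2$, Claim~\ref{cl:order}(a) shows that every visit $z$ has $\pi(z)-4<c_{j+1}\le\pi(z)$. Within a round $c_{j+1}$ does not decrease, so a round contains at most one visit.

Altogether the expected number of visits is at most $2Dp(Z)\cdot8\cdot2D\le64D^2\lambda^{-a}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:future}]
We first show that if the choice of the root or a scan ends at height $H$, then the hit is still to come with probability at most $8\cdot2^H\bar p$. This is trivial for $H\ge L-1$. For $H\le L-2$, freshness reduces it to showing that every pending state has probability at least $2^{-H-3}$.

The state $(r,0)$ has probability $1/|R|\ge2^{-H}$. Consider next the scan of a state $z$. The states that were already pending have level at most $\ell(z)+1\le H+1<L$ by Claim~\ref{cl:order}(b), so \eqref{eq:level} applies. A node scan creates states with the same probability as $z$. The scan of an edge state $z=(e,s)$, with $e=(u,v)$, can create only $(v,Y)$. Since it ended below height $L$, we have $\xi>2^{-(H-\ell(z))-1}$. By Lemma~\ref{lem:glue} with $U=\{z\}$, followed by \eqref{eq:Y} and \eqref{eq:level},
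\[
p(v,Y)\ge p(z)\big(1-S_e(Y-s)\big)\ge p(z)\,\xi\ge2^{-H-3}.
\]

Now consider a step up to height $H$. Before the root is chosen, the probability of a hit is $p$. Between scans, the bound just proved applies with a smaller height. During an edge scan, the scan ends at height $H'\in[H,L]$ with probability at most $2^{H-H'}$, so the hit is still to come with probability at most $8(L+1)2^H\bar p$.

Finally, a hit at $z$ has height $\ell(z)$. Either $\ell(z)=L$, or $p\ge p(z)\ge2^{-\ell(z)-2}$. In both cases $2^{-\ell(z)}\le4\bar p$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:split}]
We show by induction on $\eta$ that, for $0\le b\le H(\eta)$, the expected number of copies with history $\eta$ and birth height at most $b$ is $2^b\Pr(\eta)$. A step that does not go up creates no copy and discards only copies born above the new height. A step up to $H$ adds, for each copy that takes it, one copy of birth height $H$. This completes the induction. Taking $b=H(\eta)$ gives the first assertion, and summing over histories that end in a hit gives $\EE X=p$.

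By Claim~\ref{cl:future}, the squares of the weights contribute at most $\Gamma\bar p\,p$ to $\EE X^2$. Two distinct hits separate at a spawn, at some history $\eta$ that ends with a step up to a height $H$. One hit lies below the new copy and the other below the continuation of the parent. These two subtrees are conditionally independent.

Let $\varphi(\eta)$ be the probability, given $\eta$, that the hit occurs after $\eta$ and before the height next falls below $H$. The first assertion, applied to the process started at $\eta$ with heights shifted by $H$, shows that the subtree of the new copy has expected weight $2^{-H}\varphi(\eta)$. The continuations of all parents at $\eta$ together weigh no more than all hits extending $\eta$. By Claim~\ref{cl:future}, these have expected weight at most $\Pr(\eta)\Gamma2^H\bar p$. The cross terms thus contribute at most
\[
2\Gamma\bar p\sum\nolimits_\eta\Pr(\eta)\varphi(\eta).
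\]
For fixed $H$, the terms are probabilities of disjoint events that imply a hit, since $\eta$ must end with the last step up to $H$ before the hit. Hence the sum is at most $H_*p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a valid table of depth $K\le D\lceil\log_2(1/\rho)\rceil$. A state of rank $a$ has $2^{\ell(z)}\le\lambda^a$. By Claims~\ref{cl:rescan} and~\ref{cl:split}, a sketch therefore starts in expectation at most $64D^2(K+1)$ scans of each element. This also bounds the number of records per node.

An edge scan climbs $i$ units with probability at most $2^{-i}$ and is then replicated $2^i$ times, so revealing $\xi$ costs a factor $O(L+1)$. The upward steps before a scan form a geometric series and are charged to that scan. Selecting the next state and moving down are charged to the preceding step. Choosing roots takes $O(n)$ steps. With a balanced search tree as the queue, every step and its undoing take polylogarithmic time, multiplied by one plus the out-degree for a node scan. A sketch thus takes expected time $\Ot(N)$. In a query, ancestors are removed by sorting the recorded intervals.

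By Claim~\ref{cl:split}, the variance is $\Ot(\max\{p,2^{-L}\}^2)$. We have $2^{-L}\le2\lambda^{-K-1}$ and $1-1/\lambda\ge1/(2D)$. Amplification therefore gives $(1-1/\lambda,\lambda^{-K-1})$-estimates from polylogarithmically many sketches per batch. We set its failure probability so that all $n(T+1)$ single-node queries, at all depths, are answered correctly with probability at least $1-\alpha/2$. The binary searches evaluate only $O(nD)$ of them per depth, so the final table is built in time $\Ot(N\log(1/\alpha))$. For this table $2^{-L}\le\rho$. One more amplification, with accuracy $\epsilon/2$ and failure probability $\alpha/2$, proves the theorem.
\end{proof}

\section{Complete Proofs for Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:logglue}]
Write $p=p(A,t)$, $x=\ln|U|+2$ and $\beta=q/(2x+1)$. The claimed bound is $2p/\beta$, so we may assume $p\le\beta$. Run a backward breadth-first search from $A$ to depth $t-s$, revealing one edge at a time. Fix $u\in U$. Let $V_i$ and $W_i$ be the conditional probabilities, after $i$ edges, of the increasing events
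\[
F=\{d(r,A)\le t\}\qquad\text{and}\qquad F_u=F\cup\{d(r,u)\le s\}.
\]

The head $v$ of the next edge is already known to satisfy $d(v,A)\le t-s$. Suppose this edge is pivotal for $F_u$. When it is closed, $F$ fails. When it is open, either $F$ holds outright, or a path of length at most $s$ from $r$ to $u$ passes through $v$, which again gives $F$. So the edge is also pivotal for $F$. Consequently $W_{i+1}-W_i=\vartheta(V_{i+1}-V_i)$, where $\vartheta\in[0,1]$ is determined by the past.

Put $y_i=V_i/\beta$, $z_i=(W_i-W_0)/(2\beta)$ and
\[
\Psi(y,z)=(1+y)e^{-z}-1+z.
\]
This function is nonnegative for $y\ge0$. In the direction $(1,\vartheta/2)$, its first and second derivatives are
\[
e^{-z}\big(1-\vartheta(1+y)/2\big)+\vartheta/2\qquad\text{and}\qquad e^{-z}\big(\vartheta^2(1+y)/4-\vartheta\big).
\]
So $\Psi$ is nondecreasing and concave in that direction for $0\le y\le1$.

Let $\Psi_i=\Psi(y_i,z_i)$ until $y_i$ first exceeds one, and $\Psi_i=0$ from then on. This is a supermartingale. If both outcomes of the next edge keep $y\le1$, this follows from concavity. Otherwise the upper outcome gives zero, and the lower outcome gives at most $\Psi_i$ by monotonicity. Also $\Psi_0=p/\beta$.

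Suppose that $y_i$ never exceeds one and that $d(u,A)\le t-s$. At the end of the search $F_u$ is then equivalent to $F$, so $W=V\le\beta$. Since $W_0\ge q$, we get $z\le-x$ and $\Psi\ge e^x-1-x\ge|U|$. This event therefore has probability at most $p/(\beta|U|)$. By the maximal inequality, $y_i$ exceeds one with probability at most $p/\beta$, and that event does not depend on $u$. A union bound over $U$ gives $2p/\beta$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:tele}]
Let $G_j(C)$ be the probability that $j$-steps from $C$ end in a configuration that hits the query. Then $G_{K+1}=X_{K+1}$. In a call at depth $j$, put $J_s=G_{j+1}(C_s)-G_{j+1}(C_s^-)$. We have $\EE[G_{j+1}(C_s^-)\mid C_{s-1}]=G_{j+1}(C_{s-1})$, and $G_{j+1}(C_{T'})$ is the indicator that $C_{T'}$ hits. Telescoping gives
\begin{equation}\label{eq:G}
G_j(C)=G_{j+1}(C)+\EE\sum\nolimits_sJ_s.
\end{equation}
By downward induction, $\EE X_j(C)=G_j(C)$. In particular $\EE X_0=p$.

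We next show that $0\le J_s\le\Gamma'M^{j+1}\bar p$. A configuration at time $s$ that has not yet hit will do so under $(j+1)$-steps exactly when there is an open path $u_0,\dots,u_m$ from its front to $A$ that avoids the nodes discovered before time $s$, with $s+m\le t$ and $a(u_i,s+i)\ge j+1$ for all $i$. Such a path suffices because reaching a node earlier cannot lower its rank.

The configurations $C_s$ and $C_s^-$ agree before time $s$, and the front of $C_s$ consists of the front of $C_s^-$ and a further set $U$. Using the same future edge samples for both gives $0\le J_s\le\Pr\{d(U,A)\le t-s\}$, where $U$ is regarded as fixed. For $j=K$ the claimed upper bound is trivial. For $j<K$, each $v\in U$ either has $a(v,s)=j$, or is the head of an edge from a node $u$ with $a(u,s-1)=j$. That edge is open with probability at least $1/2$, independently of $d(r,u)$. In both cases \eqref{eq:rank} gives $p(v,s)\ge M^{-j-1}/4$, and Lemma~\ref{lem:logglue} gives the bound.

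The shape of the recursion tree is deterministic. Fix a call. Along the steps that lead to it and through it, each edge is sampled at most once. These steps can therefore be coupled with one true cascade so that every node discovered at time $s$ has distance at most $s$ from $r$. Hence the input $C$ of a fixed call at depth $j$ satisfies $\EE G_j(C)\le p$.

Let $v_j$ be the largest value of $\EE\operatorname{Var}(X_j(C)\mid C)$ over calls at depth $j$. Condition on the steps of the call and apply the law of total variance. By \eqref{eq:G} and the bound on $J_s$, we have $\EE(\sum_sJ_s)^2\le T'\Gamma'M^{j+1}\bar p\,p$. Therefore
\[
v_j\le T'\Gamma'M^{j+1}p\bar p+\frac{2T'+1}{M}\,v_{j+1},\qquad v_{K+1}=0.
\]
Unrolling this gives $v_0\le T'\Gamma'Mp\bar p\sum_{j\le K}(2T'+1)^j\le(2T'+1)^{K+1}\Gamma'Mp\bar p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $M=\lceil\gamma^{-1/k}\rceil$, so that $1/\gamma\le M^k\le2^k/\gamma$. Consider a valid table of depth $K\le k-1$. There are at most $((2T'+1)M)^j$ calls at depth $j$. By the coupling above and \eqref{eq:rank}, a given node is discovered in a given such call with probability at most $2M^{-j}$. The same bound holds for sampling its outgoing edges. A parent prepares once, for all $M$ calls in an average, the list of front nodes whose rank is high enough, so these calls never read the rest of the front.

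A sketch therefore takes expected time $\bar T^{O(k)}(N'+M^k)\le\bar T^{O(k)}N/\epsilon$, including the prefix sums over its leaves. It stores in expectation $\bar T^{O(k)}$ records per node. By Claim~\ref{cl:tele}, amplification applies with $\rho=M^{-K-1}$ and $B=\bar T^{O(k)}M\le\bar T^{O(k)}n^{1/k}/\epsilon$.

With accuracy $1/2$ and a union bound over all single-node queries, this extends the table to depth $K+1$. At depth $k-1$ we have $M^{-K-1}\le\gamma$, so accuracy $\epsilon/2$ gives the required $(\epsilon/2,\gamma)$-estimates. The construction takes time $N\Lambda$ in total, and a query takes time $|A|\Lambda$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Borgs et~al.(2014)]{BBCL14} C.~Borgs, M.~Brautbar, J.~Chayes and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem[Burkholder(1984)]{Bur84} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12, 1984.

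\bibitem[Cohen(1997)]{Cohen97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Cohen et~al.(2014)]{CDPW14} E.~Cohen, D.~Delling, T.~Pajor and R.~F. Werneck. Sketch-based influence maximization and computation: Scaling up with guarantees. In \emph{CIKM}, 2014.

\bibitem[Dean and Dupuis(2011)]{DD11} T.~Dean and P.~Dupuis. The design and analysis of a generalized RESTART/DPR algorithm for rare event simulation. \emph{Annals of Operations Research}, 189, 2011.

\bibitem[Du et~al.(2013)]{DSGZ13} N.~Du, L.~Song, M.~Gomez-Rodriguez and H.~Zha. Scalable influence estimation in continuous-time diffusion networks. In \emph{NIPS}, 2013.

\bibitem[Du et~al.(2016)]{Du17} N.~Du, Y.~Liang, M.-F. Balcan, M.~Gomez-Rodriguez, H.~Zha and L.~Song. Scalable influence maximization for multiple products in continuous-time diffusion networks. arXiv:1612.02712, 2016.

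\bibitem[Feng et~al.(2026)]{FFG26} W.~Feng, Y.~Fu and H.~Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

\bibitem[Giles(2008)]{Giles08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem[Gomez-Rodriguez et~al.(2011)]{GBS11} M.~Gomez-Rodriguez, D.~Balduzzi and B.~Sch\"olkopf. Uncovering the temporal dynamics of diffusion networks. In \emph{ICML}, 2011.

\bibitem[Gou\'er\'e(2026)]{Gou26} J.-B. Gou\'er\'e. On the proof of the Kozma--Nitzan conjecture. arXiv:2610.30063, 2026.

\bibitem[Kozma and Nitzan(2024)]{KN24} G.~Kozma and S.~Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

\bibitem[Lucier et~al.(2015)]{LOS15} B.~Lucier, J.~Oren and Y.~Singer. Influence at scale: Distributed computation of complex contagion in networks. In \emph{KDD}, 2015.

\bibitem[Nguyen et~al.(2017)]{NNVD17} H.~T. Nguyen, T.~P. Nguyen, T.~Vu and T.~N. Dinh. Outward influence and cascade size estimation in billion-scale networks. arXiv:1704.04794, 2017.

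\bibitem[Sadeh et~al.(2019)]{SCK20} G.~Sadeh, E.~Cohen and H.~Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301, 2019.

\bibitem[Seddighin(2026)]{Sed26} S.~Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

\bibitem[Tang et~al.(2015)]{TSX15} Y.~Tang, Y.~Shi and X.~Xiao. Influence maximization in near-linear time: A martingale approach. In \emph{SIGMOD}, 2015.

\bibitem[Vill\'en-Altamirano and Vill\'en-Altamirano(1991)]{VV91} M.~Vill\'en-Altamirano and J.~Vill\'en-Altamirano. RESTART: A method for accelerating rare event simulations. In \emph{13th International Teletraffic Congress}, 1991.

\bibitem[Zhang(2026)]{Zha26} Z.~Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

\end{thebibliography}

\end{document}
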